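# Optimal Complexity of Generalized SGD via Conjugate Duality, with the Price of One-Sided Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi recently analyzed a generalized stochastic gradient descent (SGD) for datasets whose sample losses are $\mathcal H(\Psi)$-smooth, meaning that their Taylor remainders are bounded from above by an energy function $\Psi$. We determine the oracle complexity of this model. Let $\Delta$ be the initial gap, and let $B$ be the batch size that estimates one gradient to accuracy $\varepsilon$. For every regular energy function of a high-dimensional $\ell_s$ or Schatten-$s$ norm, $1<s<\infty$, reaching gradient energy $\Psi^*(\varepsilon)$ takes $\Theta(B\Delta/\Psi^*(\varepsilon))$ sample gradients. A normalized generalized SGD attains this bound without a uniform convexity assumption on $\Psi$. The lower bound holds for all randomized algorithms with unrestricted access to the samples, so variance reduction is impossible. When the remainders are also at least $-\kappa\Psi$, we give a faster method and a lower bound that match up to logarithms, and up to constants for all power energies except one critical exponent. For Hessians between $-\kappa L$ and $L$, the complexity is $\Theta(B+L\Delta\varepsilon^{-2}\min\{B,\sqrt{\kappa B}\})$, where the standard guarantees have $\kappa\sqrt B$ in place of $\sqrt{\kappa B}$.

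**Keywords:** non-convex optimization; one-sided smoothness; convex conjugate duality; gradient energy; variance reduction; oracle complexity

## 1 Introduction

The losses used to train neural networks are non-convex, and their gradients often have no useful Lipschitz constant. Qi [1] therefore assumes only that each sample loss lies below its linearization plus an energy function $\Psi$. This condition, $\mathcal H(\Psi)$-smoothness, puts no limit on negative curvature.

The main convergence results of [1] concern two methods. Generalized gradient descent (GD) reaches gradient energy $\Psi^*(\varepsilon)$ in $\Delta/\Psi^*(\varepsilon)$ steps [1, Theorem 8]. Generalized SGD brings the expected mini-batch gradient energy to that level in $\Delta/(\Psi^*(\varepsilon)-2\Sigma_\Pi)$ steps [1, Theorem 11]. The second result requires $\Psi$ to be $\mathcal H(\Pi)$-convex for another energy function $\Pi$, and the target must exceed a noise level $2\Sigma_\Pi$. Neither result says how many sample gradients are necessary.

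Existing complexity theory treats two neighboring settings. Write $B=\min\{n,1+\sigma^2/\varepsilon^2\}$ for $n$ samples with gradient variance $\sigma^2$.

1. The first asks only that the average loss be $L$-smooth. In the streaming model, SGD then uses $O(BL\Delta/\varepsilon^2)$ gradients [2], which is optimal [3]. The lower bound does not impose smoothness on the samples and does not let the algorithm revisit them freely.
2. The second asks that the sample gradients be $L$-Lipschitz. Variance reduction then replaces the factor $B$ by $\sqrt B$ [4, 5, 6].

Even for quadratic $\Psi$, the model of [1] lies between these settings, and their answers differ by a factor $\sqrt B$.

We start from the observation that negative curvature has two effects. It lets sample gradients change quickly, but it also makes the objective fall by more than the descent inequality predicts. Balancing these effects gives our faster method. The lower bound hides information in a nearly concave part of each sample, which can be magnified without violating $\mathcal H(\Psi)$-smoothness.

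**Contributions.**

- We prove convergence of a normalized generalized SGD for every superlinear energy function, with no auxiliary function $\Pi$ (Theorem 2).
- We prove that this method is minimax optimal for $\mathcal H(\Psi)$-smooth samples when $\Psi$ is regular (Theorem 5 and Corollary 6). As a special case, generalized GD is optimal among randomized methods in every norm of sufficiently high dimension.
- We determine how much a bound $\kappa$ on the ratio of negative to positive curvature helps (Theorems 3 and 5, Corollary 7). In the Euclidean quadratic case, the factor $\min\{B,\kappa\sqrt B\}$ given by [2, 4, 6] improves to the optimal $\min\{B,\sqrt{\kappa B}\}$.

**Organization.** Section 2 fixes notation and Section 3 defines the problem class. Section 4 analyzes the algorithms, Section 5 establishes their optimality, and Section 6 concludes. Appendix A contains supporting lemmas, Appendix B discusses earlier work and the ideas taken from it, and Appendix C contains the proofs.

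## 2 Preliminaries

### 2.1 Notation

- The space $\mathbb R^m$ carries a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. The derivative along $h$ is $\partial_h$. The Taylor remainder is $S_f(\theta',\theta)=f(\theta')-f(\theta)-\langle\nabla f(\theta),\theta'-\theta\rangle$.
- A dataset consists of $C^1$ functions $G_1,\dots,G_n$ with average $G$. The index $Z$ is uniform on $\{1,\dots,n\}$.
- We fix $q\in(1,2]$ and $r=q/(q-1)\ge2$. The dual norm has *type $q$* with constant $C_q$ if $\mathbb E\|\sum_i\xi_i\|_*^q\le C_q^q\sum_i\mathbb E\|\xi_i\|_*^q$ for all independent centered $\xi_i$.
- The dual *contains $\ell_q^D$* if some linear map $\mathcal J:\mathbb R^D\to\mathbb R^m$ satisfies $\frac12\|g\|_q\le\|\mathcal Jg\|_*\le\|g\|_q$.
- Positive constants $c,C$, including those implicit in $\asymp$, depend only on $q$, on the index $\nu$ defined below and, in upper bounds, on $C_q$.

For the $\ell_s$ and Schatten-$s$ norms with $1<s<\infty$, take $r=\max\{2,s\}$. The dual then has type $q$ with a constant depending only on $s$ [18]. It also contains $\ell_q^D$ once the vector length, or both matrix dimensions, are large enough. For $s\ge2$, use coordinates or diagonal matrices. For $s<2$, use Dvoretzky's theorem: every normed space of sufficiently large dimension contains $\ell_2^D$ [19].

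## 3 Generalized Smoothness

### 3.1 Energy Functions

We identify an energy function with its radial profile.

**Definition 1 (Energy function).** An energy function is a convex non-decreasing map $\Psi:[0,\infty)\to[0,\infty)$ with $\Psi(t)/t\to\infty$. Its conjugate is $\Psi^*(a)=\max_{t\ge0}\{at-\Psi(t)\}$. It is *regular* if, for some $\nu\in(0,\frac12]$,
$$\lambda^{1+\nu}\Psi(t)\le\Psi(\lambda t)\le\lambda^2\Psi(t)\qquad(\lambda\ge1,\ t\ge0).$$

Regular energies include $Lt^p/p$ for $1<p\le2$, as well as finite sums and maxima of these. As in [1], a function $f$ is *$\mathcal H(\Psi)$-smooth* if $S_f(\theta+h,\theta)\le\Psi(\|h\|)$ for all $\theta,h$. It is *$\mathcal H(\psi)$-convex* if $S_f(\theta+h,\theta)\ge\psi(\|h\|)$, where $\psi$ is an energy function that may be shifted downward by a constant. The *gradient energy* is $\Psi^*(\|\nabla G\|_*)$.

### 3.2 Problem Class

**Definition 2 (Oracle complexity).** Let $\kappa\in[1,\infty]$. A dataset is *admissible* if $G(0)-\inf G\le\Delta$ and, for all $\theta,h,z$,
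$$-\kappa\Psi(\|h\|)\le S_{G_z}(\theta+h,\theta)\le\Psi(\|h\|),\qquad \mathbb E\|\nabla G_Z(\theta)-\nabla G(\theta)\|_*^q\le\sigma^q.$$
For $\kappa=\infty$ the leftmost inequality is omitted. A query $(\theta,z)$ returns $G_z(\theta)$ and $\nabla G_z(\theta)$. Let $N$ be the least number of queries with which a randomized algorithm, on every admissible dataset, returns $\hat\theta$ satisfying $\|\nabla G(\hat\theta)\|_*\le\varepsilon$ with probability at least $2/3$.

The case $\kappa=\infty$ is the smoothness assumption of [1]. From now on,
$$B=\min\{n,\ 1+(\sigma/\varepsilon)^r\}.$$
For regular $\Psi$, define $\rho>0$ by $\Psi(\rho)=\varepsilon\rho$, and set
$$\varphi(t)=\frac{\Psi(t)}{\Psi^{-1}(\Psi(t)/\kappa)},\qquad R_j=2^{-j}\min\Big\{B,\Big(\frac{\varphi(2^j\rho)}{\varepsilon}\Big)^r\Big\}\quad(j=0,1,\dots),$$
with $\varphi=\infty$ when $\kappa=\infty$. The number $R_j$ will be the cost per iteration of tracking the gradient over distance $2^j\rho$.

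### 3.3 Connecting Gradient Variation and Descent

**Proposition 1.** *Let $\Psi$ be regular and $\kappa<\infty$. For an admissible dataset, $t>0$ and $\|\theta'-\theta\|\le t$,*
$$\mathbb E\|\nabla G_Z(\theta')-\nabla G_Z(\theta)\|_*^2\le36\,\varphi(t)^2\Big(2-\frac{S_G(\theta',\theta)}{\Psi(t)}\Big).$$

See Appendix C.1 for the proof. For $\Psi(t)=Lt^2/2$ we have $\varphi(t)=\sqrt\kappa Lt/2$, although a gradient can change by as much as $\kappa Lt$. The proposition shows that larger changes force $S_G$ to be very negative. This cannot happen often along a descent trajectory.

## 4 Generalized SGD

### 4.1 Normalized Generalized SGD

#### 4.1.1 Definitions

**Definition 3.** Fix $a>0$ with $\Psi^*(a)>0$, and let $\lambda$ attain the maximum defining $\Psi^*(a)$. Start at $\theta_0=0$. Given a gradient estimate $u_k$, set
$$\theta_{k+1}=\theta_k-\lambda d_k,\qquad\text{where }\|d_k\|\le1,\quad\langle u_k,d_k\rangle=\|u_k\|_*.$$
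Run $K=\lceil\Delta/\Psi^*(a)\rceil$ steps, and draw $\hat\theta$ uniformly from $\theta_0,\dots,\theta_{K-1}$.

For a Legendre energy, this is the conjugate step of [1] with learning rate $1$, applied to $au_k/\|u_k\|_*$. An *accurate gradient* is the average of $n_*=1+\lfloor(20C_q\sigma/\varepsilon)^r\rfloor$ independently drawn sample gradients, or the full gradient if $n\le n_*$.

#### 4.1.2 Convergence Analysis

**Theorem 2.** *Let $\Psi$ be any energy function, and let the dataset be admissible.*

1. *For arbitrary estimates $u_k$,*
$$\frac1K\sum_{k<K}\|\nabla G(\theta_k)\|_*\le a+\frac2K\sum_{k<K}\|u_k-\nabla G(\theta_k)\|_*.$$
2. *Suppose that the dual has type $q$ and $\Psi^*(\varepsilon/12)>0$. With $a=\varepsilon/12$ and accurate gradients, $\|\nabla G(\hat\theta)\|_*\le\varepsilon$ holds with probability at least $2/3$. The method uses at most $CB\lceil\Delta/\Psi^*(\varepsilon/12)\rceil$ queries.*
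3. *If $G$ is also $\mathcal H(\psi)$-convex, then $G(\hat\theta)-\inf G\le\psi^*(\varepsilon)$ on the same event.*

See Appendix C.2 for the proof. In contrast to [1, Theorem 11], the theorem controls the full gradient, and its risk bound needs no comparison between $\Psi^*$ and $\psi^*$.

Removing $\Pi$ enlarges the scope. For $f=\|\cdot\|^p$ with $p<2$, we have $S_f((s+1)h,sh)\to0$ as $s\to\infty$. Such an energy is therefore not $\mathcal H(\Pi)$-convex for any $\Pi$.

### 4.2 Nested Generalized SGD

#### 4.2.1 Definitions

**Definition 4.** Let $\Psi$ be regular, and let $J$ be the least $j\ge0$ with $(\varphi(2^j\rho)/\varepsilon)^r\ge B$. For $j<J$, put
$$\pi_j=\frac{R_j^{1/(r+1)}}{\sum_{i\ge0}R_i^{1/(r+1)}},\qquad n_j=\Big\lceil\Big(\frac{6000\,C_q\,\varphi(2^j\rho)}{\varepsilon\pi_j}\Big)^r\Big\rceil.$$
Write $k_j=2^j\lfloor k/2^j\rfloor$. Run Definition 3 with $a=\varepsilon/12$ and
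$$u_k=\hat g(k_J)+\sum_{j<J}\hat\delta_j(k_j).$$
Here $\hat g(i)$ is an accurate gradient at $\theta_i$. If $i$ is an odd multiple of $2^j$, then $\hat\delta_j(i)$ averages $\nabla G_Z(\theta_i)-\nabla G_Z(\theta_{i-2^j})$ over $n_j$ fresh draws of $Z$. Otherwise $\hat\delta_j(i)=0$. Each term is computed once, at time $i$.

#### 4.2.2 Convergence Analysis

**Theorem 3.** *Let $\Psi$ be regular, let the dual have type $q$, and let $\Delta\ge\Psi^*(\varepsilon)$. For every $\kappa\in[1,\infty]$, nested generalized SGD gives*
$$N\le C\Big[B+\frac{\Delta}{\Psi^*(\varepsilon)}\Big(\sum_{j\ge0}R_j^{1/(r+1)}\Big)^{r+1}\Big].$$

See Appendix C.3 for the proof.

## 5 Optimal Complexity

### 5.1 Lower Bounds

Put $\omega(t)=\min\{t^2,t^{1+\nu}\}$. In the following family, the parameter $\beta$ trades positive curvature against negative curvature.

**Proposition 4.** *There are constants $c_1,C_1>0$ with the following property. Let $T\ge1$ be a power of two, let $b\in\{1,\dots,n\}$, and let $1\le\beta\le b^{1/r}$. For some $D\le(2bT)^C$, there is a random dataset $(F_z)$ on $\ell_r^D$, with average $F$, such that:*

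1. *$F(0)-\inf F\le C_1T$.*
2. *$\|\nabla F_z-\nabla F\|_q\le C_1b^{1/r}$ everywhere, and $F_z=F$ if $b=1$.*
3. *For all $\theta,h$, with $t=\|h\|_r$,*
$$-C_1\beta\,\omega(b^{1/r}t/\beta)\le S_{F_z}(\theta+h,\theta)\le C_1\beta\,\omega(t),\qquad|S_F(\theta+h,\theta)|\le C_1\beta\,\omega(t).$$
4. *The output of any randomized algorithm making at most $bT/8$ queries has $\|\nabla F(\hat\theta)\|_q\ge c_1$ with probability at least $1/2$.*

See Appendix C.4 for the proof. Rescaling this family gives the counterpart of Theorem 3.

**Theorem 5.** *Let $\Psi$ be regular, $\kappa\in[1,\infty]$ and $\Delta\ge C\Psi^*(\varepsilon)$. Suppose that the dual contains $\ell_q^D$ for some $D\ge(B\Delta/\Psi^*(\varepsilon))^C$. Then*
$$N\ge c\Big[B+\frac{\Delta}{\Psi^*(\varepsilon)}\max_{j\ge0}R_j\Big].$$
*The bound holds even for datasets with $\|\nabla G_z-\nabla G\|_*\le\sigma$ everywhere and $|S_G(\theta+h,\theta)|\le\Psi(\|h\|)$.*

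See Appendix C.5 for the proof. Since $R_0\ge1$ and $R_j\le2^{-j}B$, the bounds of Theorems 3 and 5 differ by a factor of at most $C\log^{r+1}(2B)$. In the next two results they agree up to constants.

### 5.2 The Price of One-Sided Smoothness

**Corollary 6 (Optimality of generalized SGD and GD).** *Under the hypotheses of Theorems 3 and 5, with $\kappa=\infty$,*
$$N\asymp\frac{\Delta}{\Psi^*(\varepsilon)}\min\Big\{n,\ 1+\Big(\frac\sigma\varepsilon\Big)^r\Big\},$$
*and the method of Theorem 2 attains this order. If $n=1$, $\Psi$ is regular and $\Delta\ge C\Psi^*(\varepsilon)$, then $N\asymp\Delta/\Psi^*(\varepsilon)$ for every $\kappa$ and every norm of sufficiently large dimension.*

**Corollary 7 (Power energies).** *Under the hypotheses of Theorems 3 and 5, let $\Psi(t)=Lt^p/p$ with $1<p\le2$ and $r(p-1)\ne1$. Then*
$$N\asymp B+\frac{B\Delta}{\Psi^*(\varepsilon)}\min\Big\{1,\frac{\kappa^{r/p}}B\Big\}^{\vartheta},\qquad\vartheta=\min\Big\{1,\frac1{r(p-1)}\Big\},$$
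*with constants that also depend on $p$. In particular, for the Euclidean norm and $p=r=2$,*
$$N\asymp B+\frac{L\Delta}{\varepsilon^2}\min\{B,\sqrt{\kappa B}\}.$$

Both corollaries are proved in Appendix C.6. In the Euclidean quadratic case with a large dataset, $\mathcal H(\Psi)$-smooth samples require order $L\Delta\sigma^2/\varepsilon^4$ queries, even when they can be reused. The guarantees of [4, 6], applied with Lipschitz constant $\kappa L$, stop improving on SGD at $\kappa\asymp\sqrt B$. The true threshold is $\kappa\asymp B$.

**Scope and limitations.** The lower bounds need a regular energy and high dimension. They concern stationarity, and we make no optimality claim for the risk gap under $\mathcal H(\psi)$-convexity. For finite $\kappa$, a logarithmic gap can remain, for example when $r(p-1)=1$.

## 6 Conclusion

For regular energies in high dimension, one-sided smoothness of the samples allows no more than a constant-factor gain over re-estimating the gradient at every conjugate step. A bound on negative curvature restores variance reduction, to an extent described by the sequence $(R_j)$. It remains open to close the logarithmic gap at critical energies and to treat noise with fewer than $q$ moments.

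## Appendix A. Supporting Lemmas

### A.1 Energy Functions

**Lemma 8.** *For regular $\Psi$ and $t>0$:*

1. *$\Psi(s)\ge\Psi(t)\,\omega(s/t)$ for all $s\ge0$.*
2. *$\Psi^*(\lambda a)\le\lambda^{1+1/\nu}\Psi^*(a)$ for $\lambda\ge1$, and $\Psi^*(\varepsilon)\le\varepsilon\rho\le\Psi^*(2\varepsilon)$.*
3. *$\varphi(t)\ge\Psi(t)/t$ and $\varphi(2t)\le4\varphi(t)$.*

*Proof.* Item 1 restates regularity. For the first claim of item 2, substitute $t=\lambda^{1/\nu}s$ in the definition of $\Psi^*(\lambda a)$. For the second, note that $\varepsilon t-\Psi(t)\le0$ for $t\ge\rho$, and that $2\varepsilon\rho-\Psi(\rho)=\varepsilon\rho$. For item 3, the denominator of $\varphi(t)$ is increasing and at most $t$, while $\Psi(2t)\le4\Psi(t)$. ∎

Replacing $G_z(\theta)$ by $G_z(\rho\theta)/(\varepsilon\rho)$ and $\Psi(t)$ by $\Psi(\rho t)/(\varepsilon\rho)$ gives *normalized units*, in which $\varepsilon=\rho=\Psi(1)=1$. This preserves $B$, $R_j$ and $\Delta/\Psi^*(\varepsilon)$. In these units, $c\le\Psi^*(1/12)\le\Psi^*(1)\le1$.

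### A.2 Vector Norms

**Lemma 9.** *If the dual has type $q$, the mean $\bar\xi$ of $k$ independent copies of $\xi$ satisfies*
$$\mathbb E\|\bar\xi-\mathbb E\xi\|_*\le C_qk^{-1/r}(\mathbb E\|\xi-\mathbb E\xi\|_*^q)^{1/q}\le2C_qk^{-1/r}(\mathbb E\|\xi\|_*^2)^{1/2}.$$

This follows from the definition of type and the inequalities of Jensen and Minkowski.

Let $H(t)$ equal $0$ for $t\le0$, $t^2/2$ on $[0,1]$, and $t-\frac12$ for $t\ge1$.

**Lemma 10.** *In a weighted $\ell_r$ space, $Q_0=H(\|\cdot\|)$ has a $2(r-1)$-Lipschitz gradient. Let $\mathcal K$ be a product of closed intervals, and let $e=e(v)$ be $v$ minus its coordinatewise projection onto $\mathcal K$. Then $Q(v)=H(\|e(v)\|)$ is convex, its gradient is $2(r-1)$-Lipschitz, and*
$$\nabla Q(v)=\nabla Q_0(e),\qquad\|\nabla Q(v)\|_*=\min\{1,\|e\|\},\qquad\partial_eQ(v)=\min\{1,\|e\|\}\,\|e\|.$$
*The coordinates of $\nabla Q(v)$ have the same signs as those of $e$.*

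*Proof.* For $r\ge2$, the gradient of $\frac12\|\cdot\|^2$ is $(r-1)$-Lipschitz [18]. The map $\nabla Q_0$ is this gradient followed by radial retraction onto the dual unit ball, and radial retraction is $2$-Lipschitz in every norm. The function $\|e(v)\|$ is the distance to a convex set, and $e$ is $1$-Lipschitz. The formulas follow by differentiating $\|e(v)\|^r$ coordinatewise. ∎

We often use the following fact. If a derivative is bounded by $A_1$ and is $A_2$-Lipschitz, then the Taylor remainder at distance $t$ has norm at most $\min\{2A_1t,A_2t^2\}$.

## Appendix B. Related Work

### B.1 Smoothness Assumptions

The energy-function framework and the conjugate step are due to Qi [1]. Separate upper and lower curvature bounds for finite sums appear in [8, 9]. The lower bounds of [8] treat negative curvature no larger than positive curvature, which is the opposite regime to ours. Variance reduction for difference-of-convex programs is studied in [10]. To our knowledge, the optimal dependence on $\kappa>1$ and the lower bound for $\kappa=\infty$ are new, even for Euclidean quadratic energies.

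### B.2 Gradient-Based Algorithms

The proof of Theorem 2 adapts the usual argument for normalized SGD [15], and its third part uses the bound in [1, Theorem 3]. The estimator of Definition 4 is a dyadic form of nested variance reduction [5]. Proposition 1 extends the co-coercivity inequality used for convex losses in [16]. The additional step here is to bound its remainder term on average along a non-convex trajectory.

### B.3 Lower Bounds

For $\kappa=1$ and $p=r=2$, the $\sqrt n$ rate is already known to be optimal. See [4, 8] for averaged smoothness and the account in [7, Section 2.3] for individual smoothness. Tight bounds for general stochastic oracles are known under $(L_0,L_1)$-smoothness [14] and in the spectral norm [12, 13]. Hölder smoothness in one dimension is treated in [20].

We take chains with flat regions, and their random embedding, from [3, 11]. Random sign vectors are used for non-Euclidean lower bounds in [17]. Splitting a stage into parts that are revealed one at a time also appears in [12], which credits a technique of Jin. The ingredients specific to our construction are the nearly concave sample term and a binary tree that replaces the chain. The tree keeps Taylor remainders below $Ct^{1+\nu}$ at all distances, as subquadratic energies require.

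## Appendix C. Deferred Proofs

### C.1 Proof of Proposition 1

Fix $f=G_z$. Put $h_0=\Psi(t)/\varphi(t)\le t$, so that $\kappa\Psi(h_0)=\Psi(t)$. Let $s=(2-S_f(\theta',\theta)/\Psi(t))^{1/2}\ge1$. For every $h$ with $\|h\|=sh_0$,
$$\begin{aligned}\langle\nabla f(\theta')-\nabla f(\theta),h\rangle&=S_f(\theta'+h,\theta)-S_f(\theta',\theta)-S_f(\theta'+h,\theta')\\&\le\Psi(2st)+s^2\Psi(t)+\kappa\Psi(sh_0)\le6s^2\Psi(t).\end{aligned}$$
Hence $\|\nabla f(\theta')-\nabla f(\theta)\|_*\le6s\varphi(t)$. Square this inequality and average over $z$. ∎

### C.2 Proof of Theorem 2

Write $v_k=\nabla G(\theta_k)$ and $\xi_k=u_k-v_k$. Then $\langle v_k,d_k\rangle\ge\|v_k\|_*-2\|\xi_k\|_*$. We also have $\Psi(\lambda)=a\lambda-\Psi^*(a)$, which forces $\lambda>0$. Since $G$ is $\mathcal H(\Psi)$-smooth,
$$G(\theta_{k+1})\le G(\theta_k)-\Psi^*(a)-\lambda\big(\|v_k\|_*-a-2\|\xi_k\|_*\big).\tag{1}$$
Summing and using $K\Psi^*(a)\ge\Delta$ proves part 1.

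By Lemma 9, accurate gradients satisfy $\mathbb E\|\xi_k\|_*\le\varepsilon/20$. Thus $\mathbb E\|\nabla G(\hat\theta)\|_*\le\varepsilon/3$, and Markov's inequality proves part 2.

On that event, every $h$ satisfies $G(\hat\theta+h)\ge G(\hat\theta)-\varepsilon\|h\|+\psi(\|h\|)\ge G(\hat\theta)-\psi^*(\varepsilon)$. This proves part 3. ∎

### C.3 Proof of Theorem 3

Use normalized units and the notation of C.2. Then $\Delta\le K\le C\Delta$. Also $\lambda\le1$, because $\Psi(\lambda)<a\lambda$. Let $\bar e=K^{-1}\sum_{k<K}\mathbb E\|\xi_k\|_*$, which is finite because the dataset is finite.

**Step 1: variation of the objective.** Let $\delta_k=|G(\theta_{k+1})-G(\theta_k)|$. By (1), step $k$ raises $G$ by at most $a+2\|\xi_k\|_*$. Therefore $\sum_k\delta_k\le\Delta+2\sum_k(a+2\|\xi_k\|_*)$. Together with Theorem 2(1), this gives
$$\frac1K\sum_{k<K}\mathbb E\big(\|v_k\|_*+\delta_k\big)\le1+3(a+2\bar e)\le6(1+\bar e).\tag{2}$$

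**Step 2: estimation error.** Consider the pseudometric
$$\operatorname{dist}(\theta,\theta')=\big(\mathbb E_Z\|\nabla G_Z(\theta)-\nabla G_Z(\theta')\|_*^2\big)^{1/2}.$$
Fix $j<J$ and $t=2^{j+1}$. For $i\in\{k_j,k_{j+1}\}$ we have $0\le k-i<t$. Hence $\|\theta_i-\theta_k\|\le t$ and
$$-S_G(\theta_i,\theta_k)\le X_k:=t\|v_k\|_*+\sum_{\max\{0,k-t\}\le l<k}\delta_l.$$
By (2) and $t\le\Psi(t)$, the average of $\mathbb EX_k$ over $k<K$ is at most $6\Psi(t)(1+\bar e)$. Apply the triangle inequality through $\theta_k$, then Proposition 1 with base point $\theta_k$, then Jensen's inequality and Lemma 8:
$$\frac1K\sum_{k<K}\mathbb E\operatorname{dist}(\theta_{k_j},\theta_{k_{j+1}})\le12\varphi(t)\sqrt{8(1+\bar e)}\le136\,\varphi(2^j)(1+\bar e).$$

The term $\hat\delta_j(k_j)$ estimates $\nabla G(\theta_{k_j})-\nabla G(\theta_{k_{j+1}})$, and its batch is drawn after both points are fixed. Lemma 9 therefore applies conditionally. The expected error of this term, averaged over $k$, is at most
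$$272\,C_q\,n_j^{-1/r}\varphi(2^j)(1+\bar e)\le\pi_j(1+\bar e)/20.$$
The quantities estimated by the terms of $u_k$ sum to $v_k$. Thus $\bar e\le\frac1{20}+\frac{1+\bar e}{20}$, and so $\bar e\le\frac18$. Theorem 2(1) now gives $\mathbb E\|\nabla G(\hat\theta)\|_*\le\frac13$, and Markov's inequality gives the required success probability.

**Step 3: cost.** The accurate gradients cost at most $CB\lceil K/2^J\rceil\le C(B+KR_J)$. Level $j<J$ costs at most $2n_jK/2^j\le CKR_j\pi_j^{-r}$. Finally, $\sum_{j<J}R_j\pi_j^{-r}\le(\sum_jR_j^{1/(r+1)})^{r+1}$. ∎

### C.4 Proof of Proposition 4

Split the samples into $b$ groups of sizes $\lfloor n/b\rfloor$ or $\lceil n/b\rceil$. Samples in the same group will be identical, so $z$ now indexes groups. Group $z$ has mass $\mu_z\in[\frac1{2b},\frac2b]$, and $\mathbb E_z$ denotes the corresponding average.

**Step 1: construction.** Take a complete binary tree with leaves $1,\dots,T$, ordered from left to right. An internal node $I$ has left child $I_0$ and right child $I_1$. A node of height $k$ has width $w_I=w_k=2^{k/(1+\nu)}$, and leaves have height $0$.

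The variables, called *keys*, are $v=(y,x)$. There is one key $y_I$ for each node, and one key $x_{jz}$ for each leaf $j$ and group $z$. With $x_z=(x_{jz})_j$, set
$$\|v\|^r=\sum_I|y_I|^r+\mathbb E_z\|x_z\|_r^r.$$

Let $\Gamma(t)=10t^3-15t^4+6t^5$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. This function is $C^2$, and $\Gamma'(t)=30t^2(1-t)^2$ on $[0,1]$. Since $\Gamma'$ increases on $[0,\frac12]$, symmetry gives $\Gamma'\ge2\min\{\Gamma,1-\Gamma\}$. The function $P(t)=\Gamma((t+3)/6)$ satisfies $P'\ge1/11$ on $[-2,2]$.

Define $\gamma_I=\Gamma(y_I/w_I-1)$ for each node and $s_j=\mathbb E_z\Gamma(x_{jz}-1)$ for each leaf. For leaves $j$ and internal nodes $I$ of height $k$, set
$$V_j=\Gamma(4s_j-1)P(y_j),$$
$$V_I=(1-\gamma_{I_0})V_{I_0}+\gamma_{I_0}(V_{I_1}+\alpha_k)+w_k\gamma_{I_1}P(y_I/w_k),$$
where
$$\bar V_0=1,\qquad\alpha_k=\bar V_{k-1}+k^2w_{k-1},\qquad\bar V_k=\bar V_{k-1}+\alpha_k+w_k.$$
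By induction, $0\le V_I\le\bar V_k$. Since $\sum_kk^2w_k2^{-k}<\infty$, we have $\bar V_k\le C2^k$.

Let $V=V_{\rm root}$. Define weights by $p_{\rm root}=1$, $p_{I_0}=p_I(1-\gamma_{I_0})$ and $p_{I_1}=p_I\gamma_{I_0}$. They sum to one at each height, and $V_I$ enters $V$ with coefficient $p_I$. Because $V_{I_1}+\alpha_k-V_{I_0}\ge k^2w_{k-1}$, the function $V$ is non-decreasing in every key. For internal $I$ of height $k$ and leaves $j$, the chain rule gives
$$\frac{\partial V}{\partial y_{I_0}}\ge2k^2p_I\min\{\gamma_{I_0},1-\gamma_{I_0}\},\quad\frac{\partial V}{\partial y_I}\ge p_I\gamma_{I_1}P'\Big(\frac{y_I}{w_k}\Big),\quad\frac{\partial V}{\partial y_j}\ge p_j\Gamma(4s_j-1)P'(y_j).\tag{3}$$

Let $\mathcal K$ be the box given by $y_I\in[-w_I,3w_I]$ and $x_{jz}\in[-1,3]$. Define $e$ and $Q$ as in Lemma 10, and let $e_z$ be the $x_z$-part of $e$. For $u\in\mathbb R^T$ put $W(u)=H(\|u_+\|_r)$. Lemma 10 applies to $W$, with the negative orthant as the box. For each leaf, let $\tau_j=16p_j-11$. Define
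$$f_z=-V+Q-\eta\beta\big[W(\tau+x_z/\beta)-W(\tau)\big],\qquad g=\mathbb E_zf_z,$$
where the constant $\eta\in(0,\frac14]$ is chosen in Step 3. Note that $f_z(0)=0$.

**Step 2: smoothness, noise and range.** Let $t=\|h\|$. For a node $I$ of height $k$, the weight $p_I$ is a product with one factor for each height $l\ge k$ below the root. The first and second derivatives of that factor along $h$ are at most $Ct/w_l$ and $Ct^2/w_l^2$ in absolute value.

Apply the product rule and sum over $I$, starting from the lowest height. Undifferentiated factors of two siblings sum to one, and $\sum_{l\ge k}w_l^{-1}\le C/w_k$. Hence
$$\sum_{I\text{ of height }k}|\partial_h^ip_I|\le C(t/w_k)^i\qquad(i=0,1,2).\tag{4}$$

Unrolling the recursion gives $V=\sum_Ip_I\zeta_I$. Here $\zeta_j=V_j$ at leaves, and $\zeta_I=\alpha_k\gamma_{I_0}+w_k\gamma_{I_1}P(y_I/w_k)$ at internal nodes. We have $|\partial_h^i\zeta_I|\le C2^k(t/w_k)^i$ for $i\le2$. At leaves this uses $\mathbb E_z|h_{jz}|^i\le t^i$, which holds since $r\ge2$.

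By (4), the total contribution of height $k$ to $V$ obeys the same derivative bounds. Since $2^k=w_k^{1+\nu}$,
$$|S_V(v+h,v)|\le C\sum_{k\ge0}\min\{w_k^\nu t,\ w_k^{\nu-1}t^2\}\le C\omega(t).$$
The last inequality follows by splitting the sum at $w_k=t$ into two geometric series.

By Lemma 10 and (4), the remainders of $Q$ and $W\circ\tau$ are at most $C\omega_0(t)$ in absolute value, where $\omega_0(t)=\min\{t,t^2\}\le\omega(t)$. For $A_z=\tau+x_z/\beta$,
$$S_{W\circ A_z}(v+h,v)=S_W\big(A_z(v+h),A_z(v)\big)+\big\langle\nabla W(A_z(v)),S_\tau(v+h,v)\big\rangle.$$
The second term is at most $C\omega_0(t)$ in absolute value. The first lies in $[0,\,C\omega_0(t+\|h_z\|_r/\beta)]$, because $W$ is convex. It enters $f_z$ with a negative sign, so it affects only the lower remainder bound.

Now use $\|h_z\|_r\le(2b)^{1/r}t$, $\beta\le b^{1/r}$ and $\mathbb E_z\omega_0(\|h_z\|_r)\le\omega_0(t)$. These give item 3 for $f_z$ and $g$. Moreover,
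$$\|\nabla(\beta W\circ A_z)\|_*\le C\beta+(2b)^{1/r}\le Cb^{1/r},$$
which gives item 2 for $f_z$.

All leaves but at most one have $p_j\le\frac12$. For these, $\tau_j\le-3$, and so
$$\beta(\tau_j+x_{jz}/\beta)_+\le(x_{jz}-3)_+\le|e_{jz}|.\tag{5}$$
For the remaining leaf, use $|x_{jz}|\le3+|e_{jz}|$. We obtain
$$\beta\|(A_z)_+-\tau_+\|_r\le3+\|e_z\|_r.\tag{6}$$
Consequently $g\ge-CT+\|e\|-\frac12-\eta(3+\|e\|)\ge-C'T$, which is item 1 for $g$.

We also need a number $1\le M\le(2bT)^C$ such that
$$f_z\text{ is }M\text{-Lipschitz},\qquad\partial_vg(v)\ge-M\quad\text{for all }v.\tag{7}$$
The first property follows from the derivative bounds above. For the second, the partial derivatives of $V$ and $\tau$ vanish in any key of magnitude above $3T$. Their contributions to $\partial_vg(v)$ are therefore polynomially bounded. The explicit dependence of $A_z$ on $x_z$ contributes at least $-\eta\|v\|$. Finally, convexity gives $\partial_vQ(v)\ge Q(v)\ge\|v\|-\operatorname{diam}\mathcal K-1$.

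**Step 3: if $y_{\rm root}<2w_{\rm root}$, then $\|\nabla g(v)\|_*\ge\eta/8$.** Suppose instead that $y_{\rm root}<2w_{\rm root}$ and $\|\nabla g(v)\|_*<\eta/8$.

*The point is close to the box.* We have $\partial_e\tau=0$. Also $\partial_eV\le0$, because $V$ is non-decreasing and is constant in each key above the upper edge of the box. Hence $\partial_eg\ge(\min\{1,\|e\|\}-\eta)\|e\|$, which forces $\|e\|\le2\eta\le\frac12$.

By Lemma 10, (4) and (6), every node then satisfies
$$0\le\partial V/\partial y_I\le\eta/8+2\eta+C\eta,$$
with $C$ independent of $\eta$. Fix $\eta$ so that the right side is at most $1/20$.

*One leaf carries most of the weight.* Walk down from the root, moving right exactly when $\gamma_{I_0}>\frac12$. By the first inequality in (3), the step from height $k$ loses weight at most $1/(40k^2)$. Every node on this path thus has $p_I\ge\frac78$.

Let $I$ be the lowest node on the path with $y_I<2w_I$. Since $\|e\|\le1$, we have $y_I\ge-2w_I$, and so $p_IP'(y_I/w_I)\ge\frac7{88}>\frac1{20}$.

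If $I$ were internal, its child on the path would have $\gamma=1$. That child would then be the right child, which contradicts the second inequality in (3). Therefore $I$ is a leaf $j$. The third inequality in (3) now forces $s_j<\frac12$.

*The keys of this leaf give a descent direction.* The groups with $x_{jz}<2$ have mass above $\frac12$. By Markov's inequality, those with $\|e_z\|_r>1$ have mass at most $\|e\|^r\le\frac14$. So the set
$$\mathcal Z_0=\{z:\ x_{jz}<2,\ \|e_z\|_r\le1\}$$
has mass at least $\frac14$.

For $z\in\mathcal Z_0$ we have $\tau_j\ge3$ and $x_{jz}\ge-2$, so $(A_z)_j\ge1$. By (5), the other coordinates of $(A_z)_+$ have norm at most $1$. The $j$-th partial derivative of $W$ at $A_z$ is therefore
$$\big((A_z)_j/\|(A_z)_+\|_r\big)^{r-1}\ge\tfrac12.$$
Let $h$ be the indicator vector of the keys $x_{jz}$ with $z\in\mathcal Z_0$. Then $\|h\|\le1$, $\partial_hV\ge0$ and $\partial_hQ\le0$. It follows that $\partial_hg\le-\eta/8$, a contradiction.

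**Step 4: the information in one query.** A *state* is a pair $(j,\mathcal A)$, where $j$ is a leaf and $\mathcal A$ is a set of groups of mass at most $\frac14$. Its *known keys* are:

- $x_{iz}$ for all $i<j$ and all $z$;
- $x_{jz}$ for $z\in\mathcal A$;
- $y_I$ for nodes all of whose leaves precede $j$.

Let $O$ be the open set on which every unknown key lies in $(-1,1)$. We claim that, on $O$, the function $f_z$ depends only on the known keys and on $x_{jz}$.

On $O$, unknown nodes have $\gamma_I=0$. Leaves $i\ge j$ have $s_i\le\frac14$, and hence $V_i=0$. An unknown internal node has an unknown right child, so its term containing $P$ vanishes. Thus $V$ and $\tau$ depend only on known keys. The same holds for $Q$, since the unknown keys lie inside the box.

For a leaf $i>j$, the lowest common ancestor of $i$ and $j$ has an unknown left child. Hence $p_i=0$ and $(A_z)_i<0$, so $x_{iz}$ does not affect $W(A_z)$. This proves the claim.

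**Step 5: random embedding.** Give each key $i$ a block $\theta_i\in\mathbb R^d$ and an independent uniform vector $u_i\in\{\pm1\}^d$. Put $(U\theta)_i=\langle u_i,\theta_i\rangle/d$. Define $\|\theta\|$ by replacing each $|v_i|^r$ in $\|v\|^r$ with $d^{-1}\|\theta_i\|_r^r$. This space is isometric to $\ell_r^D$ with $D\le(b+2)Td$.

The map $U$ is a contraction, and $v\mapsto(v_iu_i)_i$ is an isometric right inverse. Hence $U^\top$ preserves dual norms.

Let $\Lambda=(16M/\eta)^{1/\nu}$ and $\chi(\theta)=1-\Gamma(\|\theta\|/\Lambda-2)$. Define
$$F_z(\theta)=\chi(\theta)f_z(U\theta)+10M\Lambda\,H(\|\theta\|/\Lambda-1).$$
Item 1 holds because $F(0)=0$ and $F\ge\inf g$. Item 2 follows from three facts: $\|\nabla\chi\|_*\le2/\Lambda$; $\chi$ vanishes for $\|\theta\|\ge3\Lambda$; and $|f_z(v)-g(v)|\le Cb^{1/r}\|v\|$.

For item 3, let $f$ be $f_z\circ U$ or $g\circ U$, and evaluate all remainders at $(\theta+h,\theta)$. Then
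$$S_{\chi f}=\chi(\theta)S_f+\big(\chi(\theta+h)-\chi(\theta)\big)\big(f(\theta+h)-f(\theta)\big)+f(\theta)S_\chi.$$
Outside the unit ball, the gradient of the norm equals $\nabla Q_0$. So Lemma 10 shows that $\nabla\chi$ is $C/\Lambda^2$-Lipschitz.

We claim that the last two terms are at most $CM\min\{t,t^2/\Lambda\}$ in absolute value. For the middle term this is immediate. For the last term it follows from $|f(\theta)|\le M\|\theta\|$ when $\|\theta\|\le3\Lambda$. When $\|\theta\|>3\Lambda$, we have $S_\chi=\chi(\theta+h)\le\min\{1,Ct^2/\Lambda^2\}$, and this vanishes unless $\|\theta\|\le3\Lambda+t$. The claim follows in that case too.

The remainder of the second summand of $F_z$ obeys the same bound. Since
$$M\min\{t,t^2/\Lambda\}\le M\Lambda^{-\nu}\omega(t)\le\omega(t),$$
item 3 holds.

Next we show that
$$\|\theta\|\ge2\Lambda\ \text{ or }\ |(U\theta)_{\rm root}|<1\quad\Longrightarrow\quad\|\nabla F(\theta)\|_*\ge c_1:=\eta/32.\tag{8}$$
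If $\|\theta\|\ge2\Lambda$, the derivative of $F$ along $\theta/\|\theta\|$ is at least $10M-M-6M\ge1$.

Otherwise $\nabla F=U^\top\nabla g(U\theta)+\ell\,\nabla\|\theta\|$, where $\ell\ge0$, and $\ell=0$ unless $\|\theta\|>\Lambda$. Pairing with $\theta/\|\theta\|$ and using (7) gives $\ell\le\|\nabla F\|_*+M/\Lambda$. Step 3 then yields $\eta/8\le2\|\nabla F\|_*+\eta/16$, which proves (8).

**Step 6: randomized algorithms.** Fix the algorithm's random seed. We simulate a run, starting in state $(1,\emptyset)$. At a query $(\theta,z)$ in state $(j,\mathcal A)$:

1. Reveal the sign vector of the key $x_{jz}$.
2. Answer using $F_z$ with all unrevealed sign vectors replaced by zero.
3. Add $z$ to $\mathcal A$. If its mass now exceeds $\frac14$, pass to $(j+1,\emptyset)$ and reveal the sign vectors of all keys known in that state.

Each leaf takes more than $b/8$ queries. So the root key is still unknown after $bT/8$ queries. Treat the output as one more point.

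Conditionally on the simulated history, the unrevealed vectors are independent and uniform. If a point has $\|\theta\|\le3\Lambda$, each of its blocks satisfies $\|\theta_i\|_2^2/d\le18b\Lambda^2$. For each unknown key, Hoeffding's inequality gives
$$\Pr\big(|(U\theta)_i|\ge1\big)\le2\exp\big(-d/(36b\Lambda^2)\big).$$
Take a union bound over all points and keys. For a suitable $d\le(2bT)^C$, with probability at least $\frac12$, every point has either $\|\theta\|>3\Lambda$ or $U\theta\in O$, where $O$ belongs to the current state.

On this event, the true and simulated functions agree in a neighborhood of every query, by the cutoff or by Step 4. By induction, the true and simulated runs coincide. The output then satisfies the premise of (8), which proves item 4. ∎

### C.5 Proof of Theorem 5

Use normalized units. It suffices to construct admissible datasets on $\ell_r^D$ for which reaching $\|\nabla G\|_q\le2$ is hard. Indeed, $\|\mathcal J^\top\theta\|_r\le\|\theta\|$, so composing with $\mathcal J^\top$ preserves admissibility and the two additional properties in the theorem. It reduces gradient norms by a factor of at most two. Each query to the composed dataset can be answered by one query to the original.

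**Step 1: the term $B$.** Let $b=\max\{1,\lfloor c_2B\rfloor\}$ for a small constant $c_2\le1$. If $b\ge2$, then
$$\sigma^r\ge b/c_2-1\ge b/(2c_2).\tag{9}$$
Form $b$ groups as in C.4, and give $\mathbb R^b$ the norm $(\mathbb E_z|x_z|^r)^{1/r}$. With independent uniform signs $s_z$ and a large constant $\lambda$, set
$$G_z(x)=3\lambda H(\|x\|/\lambda)-3s_zx_z.$$
The initial gap is at most $3\lambda/2\le\Delta$. The remainders lie in $[0,C\lambda\,\omega(\|h\|/\lambda)]$. They are at most $\Psi(\|h\|)$ by Lemma 8, since $C\lambda\le\lambda^{1+\nu}\le\Psi(\lambda)$. The noise vanishes if $b=1$. Otherwise it is at most $6(2b)^{1/r}\le\sigma$, by (9).

After at most $b/8$ queries, the unqueried groups have mass at least $\frac34$. Flipping all their signs preserves the transcript and the distribution of the signs. It changes $\nabla G$ by a vector of dual norm at least $6\cdot\frac34>4$. The success probability is therefore at most $\frac12$, and so $N\ge cB$.

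**Step 2: the term $\Delta R_j$.** Fix $j$ and put $t=2^j$. Let $A=3/c_1$, and choose a constant $\lambda\ge1$ with $\lambda^\nu\ge AC_1$. If $\Delta<AC_1\lambda t$, then $\Delta R_j\le CB$ and Step 1 suffices.

Otherwise, let $T$ be the largest power of two with $AC_1\lambda tT\le\Delta$. Set
$$b=\max\big\{1,\lfloor c_2\min\{B,\varphi(t)^r\}\rfloor\big\},\qquad\beta=\min\{\Psi(t)/t,\ b^{1/r}\}\ge1.$$
Take $F_z$ from Proposition 4, and define $G_z(\theta)=A\lambda t\,F_z(\theta/(\lambda t))$. The initial gap is at most $\Delta$. The noise is zero if $b=1$, and otherwise it is at most $\sigma$ by (9), for $c_2$ small enough.

For the remainders, note that
$$\Xi:=AC_1\lambda t\beta\le\lambda^{1+\nu}\Psi(t)\le\Psi(\lambda t).$$
By Lemma 8, both $S_{G_z}$ and $|S_G|$ are at most $\Xi\,\omega(\|h\|/(\lambda t))\le\Psi(\|h\|)$.

If $\kappa<\infty$, put $h_0=\Psi(t)/\varphi(t)$ and $h_1=\lambda t\beta/b^{1/r}$. Since $h_0\le t$ and $b^{1/r}\le\varphi(t)$, either value of $\beta$ gives $h_1\ge\lambda h_0$. Thus $\kappa\Psi(h_1)\ge\lambda^{1+\nu}\Psi(t)\ge\Xi$, and
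$$-S_{G_z}\le\Xi\,\omega(\|h\|/h_1)\le\kappa\Psi(\|h\|).$$

The dataset is therefore admissible. By item 4 of Proposition 4, an algorithm with at most $bT/8$ queries returns a point with $\|\nabla G\|_q\ge3$ with probability at least $\frac12$. Hence
$$N>bT/8\ge c\,\Delta\,t^{-1}\min\{B,\varphi(t)^r\}=c\,\Delta R_j.$$
Since $b\le B$ and $T\le C\Delta$, the stated dimension suffices. ∎

### C.6 Proofs of Corollaries 6 and 7

For $\kappa=\infty$ we have $R_j=2^{-j}B$. Theorems 2 and 5 then match, by Lemma 8(2). For $n=1$, the upper bound is Theorem 2(1) with exact gradients, which needs no type assumption. The lower bound is Theorem 5 with $q=2$, combined with Dvoretzky's theorem. This proves Corollary 6.

For a power energy, put $\Theta=\kappa^{r/p}$. Then
$$R_j=2^{-j}\min\{B,\ \Theta\,2^{jr(p-1)}\}.$$
There are three cases.

- If $\Theta\ge B$, then $R_j=2^{-j}B$.
- If $\Theta<B$ and $r(p-1)<1$, the sequence decays geometrically from $R_0=\Theta$.
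- If $\Theta<B$ and $r(p-1)>1$, it grows geometrically until $2^j\asymp(B/\Theta)^\vartheta$, and it halves at each later step.

In each case,
$$\Big(\sum_jR_j^{1/(r+1)}\Big)^{r+1}\asymp\max_jR_j\asymp B\min\{1,\Theta/B\}^\vartheta.$$
Theorems 3 and 5 now give Corollary 7. ∎
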